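# The range of surround effects in sparse coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse codes of natural images show end-stopping and surround suppression: the coefficient of a basis depends on stimuli outside its support. In this paper, we determine how far such effects can reach for localized overcomplete bases, with no assumption of incoherence or sparsity. Changing a bounded input at distance $L$ changes the reconstruction at the center by $O(L^{-1/2})$ in one dimension and by $O((\log L)^{-1/2})$ in two. Both rates are attained by fixed translation-invariant basis sets. In three or more dimensions, the effect need not decay at all. Individual coefficients behave differently: for an open set of two-pixel filters, an exponentially faint change to one distant pixel switches a basis off. As an application, we find the patch size needed to approximate the sparse reconstruction of a large signal.

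## 1 Introduction

In sparse coding, basis vectors compete to explain an input [2]. Overlapping bases inhibit one another, so a stimulus can affect a basis that it does not touch. Lee, Battle, Raina and Ng [1] learned highly overcomplete bases from natural images and found two such effects that are familiar from V1 neurons: end-stopping, and suppression from the non-classical receptive field (nCRF). Later simulations reproduced many more [3].

The end-stopping experiments of [1] used $14\times14$ patches, which cannot show where these effects end. Inhibition can be relayed from each basis to its neighbors, so we ask: *how large is the non-classical receptive field of a sparse code?* In this paper, we answer this question in the worst case, up to constant factors (Table 1). A distant surround can always move activity between bases in a suitable overcomplete set. Whether it can also change the signal that they represent depends on the dimension. This second effect must fade for speech and images, and it can persist at every distance for video. The dividing line is the one between recurrent and transient random walks.

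| Quantity | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Reconstruction at the center | $L^{-1/2}$ | $(\log L)^{-1/2}$ | $1$ |
| Reconstruction, root mean square within radius $L/2$ | $L^{-1}$ | $L^{-1}$ | $L^{-1}$ |
| One coefficient at the center | $1$ | $1$ | $1$ |

Table 1: Order of the largest possible effect of a surround at distance $L$ in dimension $D$. Every entry is both an upper and a lower bound.

## 2 Preliminaries

Each site $z\in\mathbb Z^D$ carries $k$ pixels (for example, color channels). We write $z(p)$ for the site of pixel $p$, and $|z|$ for the maximum norm. An *input* $\xi$ is a finitely supported real function on the pixels. Its *contrast* is $\|\xi\|_\infty$.

The bases $b_j$ are unit vectors and form the columns of a matrix $B$. We make two assumptions:

- **Localization.** Each support has diameter at most $\rho$ (with $\rho\ge1$) and contains at most $K$ pixels. Each pixel lies in at most $K$ supports.
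- **Completeness.** For some $\lambda>0$, we have $\sum_j\langle b_j,v\rangle^2\ge\lambda\|v\|^2$ for all $v\in\ell_2$.

The bases may be overcomplete and arbitrarily correlated. The letters $c,C$ denote positive constants that depend only on $D,k,\rho,K,\lambda$.

Given $\gamma>0$, a *code* for $\xi$ is a solution of the coefficient problem of [1]:

$$\text{minimize}_s\quad \tfrac12\|\xi-Bs\|^2+\gamma\|s\|_1. \tag{1}$$

A solution exists, since the objective is convex, coercive and lower semicontinuous on $\ell_2$. By strict convexity of the loss, all codes have the same *reconstruction* $y=Bs$ and *residual* $r=\xi-y$. A vector $s$ is a code exactly when

$$|\langle b_j,r\rangle|\le\gamma\quad\text{and}\quad s_j\langle b_j,r\rangle=\gamma|s_j|\qquad\text{for all } j. \tag{2}$$

The *correlations* $\langle b_j,r\rangle$ are square summable, so $s$ and $r$ are finitely supported.

For an integer $L\ge1$, two inputs $\xi,\xi'$ form an *$(L,M)$-pair* if both have contrast at most $M$ and they agree at all sites with $|z|<L$. Primes mark quantities that belong to $\xi'$. Our bounds are stated in terms of

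$$H(L)=\sum_{i=1}^L i^{1-D},$$

which equals $L$ for $D=1$, is $\log L+O(1)$ for $D=2$, and lies in $[1,2)$ for $D\ge3$.

Decay of influence is well understood under uniform nondegeneracy. It is exponential for well-conditioned banded systems [4], and for graph-structured programs with uniform second-order conditions and uniformly independent active constraints [5]. For smooth strongly convex network flows, it is described by a Green's function [6]. For convolutional sparse coding, Papyan et al. [7] prove stability when the code is locally sparse relative to the coherence of the bases. General overcomplete bases satisfy none of these hypotheses. Indeed, Luther and Seung [8] traced large sensitivities of sparse codes to nearly cancelling active bases. The closest question that we know of is that of Louchet and Moisan [9], who studied the locality of total variation denoising. To our knowledge, no decay bound was known for (1) under localization and completeness alone.

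## 3 Bounding surround effects: A cutoff inequality

We first show that the code is bounded, however large the input region is. We then compare two codes using a weight that vanishes on the surround. This second step adapts the Caccioppoli argument for elliptic equations (see, e.g., [10]).

For a nonnegative weight $\eta$ on the pixels, let $\bar\eta_j$ be its minimum over the support of $b_j$. Let $\operatorname{osc}_j\eta$ be its maximum minus its minimum there. Products such as $\eta r$ are pointwise. We write $\|v\|_{(j)}$ for the Euclidean norm of $v$ on the support of $b_j$, so that $\sum_j\|v\|_{(j)}^2\le K\|v\|^2$. We will often use

$$\eta_p=e^{-\nu|z(p)-z_0|},\qquad\text{for which}\quad \operatorname{osc}_j\eta\le\epsilon\,\bar\eta_j,\quad \epsilon=e^{\nu\rho}-1. \tag{3}$$

**Lemma 3.1.** *If $\xi$ has contrast at most $M$, then $\|r\|_\infty\le C\gamma$, and every code satisfies $\|s\|_\infty\le CM$.*

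*Proof.* Take the weight (3), centered at any site $z_0$, and write

$$\langle b_j,\eta r\rangle=\bar\eta_j\langle b_j,r\rangle+\langle b_j,(\eta-\bar\eta_j)r\rangle. \tag{4}$$

By (2), this has absolute value at most $\gamma\bar\eta_j+\epsilon\|\eta r\|_{(j)}$. Completeness then gives

$$\sqrt\lambda\,\|\eta r\|\le\gamma\Big(\sum_j\bar\eta_j^2\Big)^{1/2}+\epsilon\sqrt K\,\|\eta r\|.$$

Choose $\nu$ so that $\epsilon\sqrt K=\sqrt\lambda/2$. Since $\sum_j\bar\eta_j^2\le C$ and $\eta=1$ at $z_0$, we obtain $\|r\|_\infty\le C_1\gamma$ for a constant $C_1$.

The last term of (4) is therefore at most $\epsilon\sqrt K C_1\gamma\bar\eta_j$ in absolute value, for any $\nu$. Choose a new $\nu$ so that $\epsilon\sqrt KC_1=1/2$. Multiplying (4) by $s_j$, summing, and using (2), we get $\langle Bs,\eta r\rangle\ge\frac\gamma2\sum_j\bar\eta_j|s_j|$. Since $Bs=\xi-r$,

$$\frac\gamma2\sum_j\bar\eta_j|s_j|+\sum_p\eta_pr_p^2\le C_1\gamma\sum_p\eta_p|\xi_p|. \tag{5}$$

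The right side is at most $C\gamma M$. Taking $z_0$ in the support of $b_j$ gives $|s_j|\le CM$. $\square$

**Lemma 3.2.** *For any two inputs and their codes, let $t=s'-s$ and $u=r'-r$. For every nonnegative weight $\eta$,*

$$\|\eta u\|\le\|\eta(\xi'-\xi)\|+2\sqrt K\,\omega,\qquad\text{where}\quad \omega^2=\sum_jt_j^2(\operatorname{osc}_j\eta)^2. \tag{6}$$

*Proof.* By (2),

$$t_j\langle b_j,u\rangle=\big(\gamma|s'_j|-s'_j\langle b_j,r\rangle\big)+\big(\gamma|s_j|-s_j\langle b_j,r'\rangle\big)\ge0.$$

On the support of $b_j$ we have $0\le\eta_p^2-\bar\eta_j^2\le2\eta_p\operatorname{osc}_j\eta$. Hence

$$\begin{aligned}\langle\eta^2u,Bt\rangle&=\sum_j\bar\eta_j^2\,t_j\langle b_j,u\rangle+\sum_jt_j\langle b_j,(\eta^2-\bar\eta_j^2)u\rangle\\&\ge-2\sum_j|t_j|(\operatorname{osc}_j\eta)\|\eta u\|_{(j)}\;\ge\;-2\sqrt K\,\omega\,\|\eta u\|.\end{aligned}$$

Since $u=\xi'-\xi-Bt$, we have $\|\eta u\|^2=\langle\eta u,\eta(\xi'-\xi)\rangle-\langle\eta^2u,Bt\rangle$, and (6) follows. $\square$

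**Theorem 3.3.** *For every $(L,M)$-pair:*

*(a) at each pixel $p$ of the origin, $|y'_p-y_p|\le C\min\{\gamma,\;M/\sqrt{H(L)}\}$;*

*(b) the root mean square of $y'-y$ over the pixels with $|z|\le L/2$ is at most $C\min\{\gamma,\;M/L\}$.*

*Proof.* Where the inputs agree, $y'-y=-u$. The bounds by $C\gamma$ thus follow from Lemma 3.1. If $\eta$ vanishes for $|z|\ge L$, the two lemmas give

$$\|\eta(y'-y)\|^2\le CM^2\sum_j(\operatorname{osc}_j\eta)^2. \tag{7}$$

For (a), take $\eta=\max\{0,\,1-H(|z|)/H(L)\}$, with $H(0)=0$. Between radii $i-1$ and $i\le L$, this weight drops by $i^{1-D}/H(L)$. Each support spans at most $\rho$ such drops, and the $i$-th drop is spanned by at most $Ci^{D-1}$ supports. Therefore

$$\sum_j(\operatorname{osc}_j\eta)^2\le C\sum_{i=1}^Li^{D-1}\Big(\frac{i^{1-D}}{H(L)}\Big)^2=\frac C{H(L)}.$$

For (b), take $\eta=\min\{1,\max\{0,\,2-2|z|/L\}\}$. At most $CL^D$ oscillations are nonzero, and each is at most $2\rho/L$. So (7) is at most $CM^2L^{D-2}$, while $\eta=1$ on the at least $L^D$ pixels with $|z|\le L/2$. $\square$

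Note that part (a) also controls the correlations of bases near the center. For $D\le2$, a sufficiently distant surround cannot activate a basis that is below threshold by a fixed margin. If it suppresses an active basis, other bases must make up almost all of the lost signal.

## 4 Attaining the bounds using electrical networks

In this section, we give one translation-invariant basis set in each dimension for which Theorem 3.3 is sharp. The input selects the active bases, and we select them to behave like a circuit. A large cube acts as a resistor grid of resistance $O(H(L))$, to which the surround applies a voltage of order $M$. The resulting current gives an effect of order only $M/H(L)$. To reach $M/\sqrt{H(L)}$, we attach a short chain of bases that acts as a transformer, and match its impedance to that of the grid.

Each site $z$ has $D+2$ pixels.¹ There is one *edge pixel* for each lattice edge $\{z,z+e_i\}$, and there are two more pixels $f_z$ and $g_z$. We identify a pixel with its unit vector and put $\kappa=\sqrt{2D}$. The basis set $B_D$ consists of all single pixels and, for each $z$, four further unit vectors:

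$$\sigma_z=\frac1\kappa\sum_{\text{edges } e\ni z}e,\qquad \tau_z=\frac{12\sigma_z+35f_z}{37},\qquad \frac{4f_z+3g_z}5,\qquad\frac{4g_z+3g_{z+e_1}}5. \tag{8}$$

This set is localized, and it is complete with $\lambda=1$.

Fix $L$, write $H=H(L)$, and let $V=\{z:|z|\le2L\}$. Let $N\ge1$ be the least integer with $(16/9)^N\ge H$. Then $N\le L$ and $(16/9)^N\le\frac{16}9H$. The *chain* has pixels and bases

$$v_0=f_0,\qquad v_i=g_{(i-1)e_1},\qquad \ell_i=\frac{4v_{i-1}+3v_i}5\qquad(1\le i\le N).$$

Define $r$ to be $\gamma/\kappa$ on the edges that meet $V$, to be $5\gamma/7$ on $v_0,\dots,v_N$, and to be zero elsewhere. Thus $\|r\|_\infty=5\gamma/7$. The bases $\sigma_z$ ($z\in V$), $\tau_0$ and $\ell_1,\dots,\ell_N$ have correlation exactly $\gamma$; we call them *tight*. The remaining bases of the four types in (8) have correlations at most $\gamma/2$, $12\gamma/37$, $3\gamma/7$ and $4\gamma/7$, respectively. So every basis that is not tight has correlation in $[0,5\gamma/7]$.

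Call a pair $(t,u)$ of nonzero, finitely supported vectors *admissible* if: (i) $\langle b_j,u\rangle\le0$ for every tight basis; (ii) $t$ is supported on tight bases with $\langle b_j,u\rangle=0$; and (iii) $Bt+u=0$ at all sites with $|z|<2L$.

**Lemma 4.1.** *Let $(t,u)$ be admissible and $M\ge\gamma$. There are two inputs of contrast at most $M$ that agree for $|z|<2L$ and satisfy $y'-y=-\varepsilon u$ there, where*

$$\varepsilon=c\min\{\gamma/\|u\|_\infty,\;M/\|t\|_\infty\}.$$

*Proof.* Take $c=2/(7(2K+1))$. Set $s_j=\varepsilon|t_j|$, $s'=s+\varepsilon t$ and $r'=r+\varepsilon u$. Define $\xi=Bs+r$ and $\xi'=Bs'+r'$.

Passing from $r$ to $r'$ changes each correlation by at most $c\sqrt K\gamma\le2\gamma/7$, and by (i) it increases no tight correlation. So all correlations remain in $[-\gamma,\gamma]$. Both $s$ and $s'$ are nonnegative, and by (ii) they are supported where both correlations equal $\gamma$. Thus (2) holds for both inputs.

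Each input has contrast at most $2KcM+(5/7+c)\gamma\le M$. Finally, $\xi'-\xi=\varepsilon(Bt+u)$ and $y'-y=\varepsilon Bt$, so (iii) completes the proof. $\square$

**Lemma 4.2.** *There is an admissible pair with $\|t\|_\infty\le CH$, $\|u\|_\infty\le C\sqrt H$ and $|u(v_N)|\ge c\sqrt H$.*

*Proof.* Let $G$ be the Green's function of $V$. It vanishes outside $V$ and satisfies

$$\sum_{w\sim z}\big(G(z)-G(w)\big)=\mathbf 1\{z=0\}\qquad(z\in V).$$

The maximum principle gives $0\le G\le G(0)$. Summation by parts gives $\sum_{\{z,w\}}(G(z)-G(w))^2=G(0)$, where the sum is over edges. The number $G(0)$ is the effective resistance between the origin and the complement of $V$. It is $O(L)$ for $D=1$, $O(1+\log L)$ for $D=2$, and $O(1)$ for $D\ge3$ [11, Chapter 2]. Thus $G(0)\le CH$.

Let $\chi(z)=(-1)^{z_1+\dots+z_D}$. Define $u$ on the edges and on the chain by

$$u(\{z,w\})=-\chi(z)\big(G(z)-G(w)\big),\qquad u(v_i)=u_i=\frac{12}{35\kappa}\Big(-\frac43\Big)^i,$$

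and let it be zero elsewhere. The first expression is symmetric in the neighbors $z,w$. The claimed bounds on $u$ follow from the sum of squares above and the choice of $N$.

We have $\langle\sigma_0,u\rangle=-1/\kappa$, and $\langle\sigma_z,u\rangle=0$ for all other $z\in V$. The value of $u_0$ gives $\langle\tau_0,u\rangle=0$, and the ratio $-4/3$ gives $\langle\ell_i,u\rangle=0$. So (i) holds, and (ii) allows $t$ to use every tight basis except $\sigma_0$.

Put $T_i=\sum_{l=i}^Nu_l^2$, with $T_{N+1}=0$, and set

$$t(\tau_0)=-\frac{37}{35}\frac{T_0}{u_0},\qquad t(\ell_i)=-\frac53\frac{T_i}{u_i}.$$

The value of $Bt$ at $v_i$ is then $-T_i/u_i+T_{i+1}/u_i=-u_i$, as (iii) requires. These coefficients have size at most $CH$, since $T_i\le CH$ and $|u_i|\ge u_0$.

Now define $h$ by $\kappa(G(0)+h)=\frac{12}{37}t(\tau_0)$, so that $|h|\le CH$. Set

$$t(\sigma_z)=\kappa\chi(z)\big(G(z)+h\big)\qquad(z\in V\setminus\{0\}).$$

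These coefficients also have size at most $CH$. The part of $Bt$ on edge pixels is $\sum_{z\in V}\kappa\chi(z)(G(z)+h)\sigma_z$, where the term $z=0$ comes from $\tau_0$. On an edge $\{z,w\}$ with both ends in $V$, the constant $h$ cancels and leaves $\chi(z)(G(z)-G(w))=-u(\{z,w\})$. This proves (iii). $\square$

**Theorem 4.3.** *For the basis set $B_D$, every $L\ge1$ and every $M\ge\gamma$:*

*(a) some $(L,M)$-pair has $|y'_p-y_p|\ge c\min\{\gamma,\;M/\sqrt{H(L)}\}$ at a pixel $p$ of the origin;*

*(b) for some $(L,M)$-pair, the root mean square of $y'-y$ over $|z|\le L/2$ is at least $c\min\{\gamma,\;M/L\}$.*

*Proof.* Lemmas 4.1 and 4.2 give a change of the size required in (a) at the pixel $v_N$. Since $N\le L$, the inputs agree at all sites at distance less than $L$ from this pixel. Translating it to the origin proves (a).

For (b), let $t(\sigma_z)=\kappa\chi(z)z_1$ for $z\in V$, and let $u(\{z,w\})=-\chi(z)(z_1-w_1)$ on the edges that meet $V$. All other entries are zero. Since $\sum_{w\sim z}(z_1-w_1)=0$, every tight basis is orthogonal to $u$. Also $Bt=-u$ on edges with both ends in $V$, so the pair is admissible. Here $\|t\|_\infty=2\kappa L$ and $\|u\|_\infty=1$, and $|u|=1$ on one of the $D+2$ pixels at each site of $V$. Lemma 4.1 gives (b). $\square$

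In particular, for $D\ge3$ a surround of contrast $\gamma$ can change the reconstruction at the center by $c\gamma$ from any distance.

## 5 End-stopping of individual coefficients

The responses measured in [1] were single coefficients. For these, overcompleteness makes the difference between exponential decay and no decay.

### 5.1 Bases that are not overcomplete

The following is a form of the known principle in [4, 5]. We include it for comparison.

**Proposition 5.1.** *Suppose also that $\|Bt\|^2\ge\lambda\|t\|^2$ for all $t$. For every $(L,M)$-pair and every basis whose support meets the origin, $|s'_j-s_j|\le CMe^{-cL}$.*

*Proof.* Use the weight (3) with $z_0=0$ in Lemma 3.2, and put $\bar t_j=\bar\eta_jt_j$. Then $\omega\le\epsilon\|\bar t\|$. Cauchy–Schwarz at each pixel gives $\|B\bar t-\eta Bt\|\le\sqrt K\omega$. Since $Bt=\xi'-\xi-u$, inequality (6) yields

$$\sqrt\lambda\,\|\bar t\|\le\|B\bar t\|\le2\|\eta(\xi'-\xi)\|+3\sqrt K\epsilon\|\bar t\|.$$

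Choose $\nu$ so that $3\sqrt K\epsilon=\sqrt\lambda/2$, and note that $\|\eta(\xi'-\xi)\|\le CMe^{-\nu L/2}$. $\square$

### 5.2 Twice overcomplete bases

Let each site have a single pixel $\delta_z$. As a first example, take $D=1$, with the bases $\delta_z$ and the "dominoes" $(\delta_z+\delta_{z+1})/\sqrt2$. Consider a bar of even length and constant brightness greater than $\gamma$. By (2), its residual is $\gamma/\sqrt2$ on the bar, and its unique code tiles the bar with dominoes. Adding one pixel at each end shifts the tiling and silences every domino that was active. Thus end-stopping can occur at any bar length.

This example depends on the two halves of a domino being equal. We now give one that survives all small changes to its two filters. For unit vectors $\alpha,\beta\in\mathbb R^2$ and any $D$, take the bases

$$P_z=\alpha_1\delta_z+\alpha_2\delta_{z+e_1},\qquad Q_z=\beta_1\delta_z-\beta_2\delta_{z+e_1}.$$

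We let $(\alpha,\beta)$ range over a small enough neighborhood $U$ of

$$\alpha=(20,21)/29,\qquad\beta=(4,3)/5. \tag{9}$$

These are slightly lopsided Haar filters. They are linearly independent, so completeness holds. We abbreviate the site $ie_1$ to $i$, and use $\approx$ for values at (9). The proof keeps an expanding recursion bounded by choosing between two branches, an idea familiar from beta-encoders [12].

**Lemma 5.2.** *There is an $i_0$ such that, for $(\alpha,\beta)\in U$ and $L\ge i_0$, some $r$ supported on pixels $0,\dots,L$ has the following properties. The bases with correlation $\pm1$ are $P_0$, $Q_0$, and one $F_i\in\{P_i,Q_i\}$ for each $1\le i<L$. All other correlations lie in $(-1,1)$. From index $i_0$ on, no two consecutive $F_i$ are of type $P$. Finally, $\|r\|_\infty\le2$.*

*Proof.* Solve $\langle P_0,r\rangle=\langle Q_0,r\rangle=1$, which gives $r_0\approx4/3$ and $r_1\approx1/9$. Write $m_i=|r_i|$ and $d_i=m_i-m_*$, where $m_*=1/(\alpha_1+\alpha_2)\approx29/41$. For $i\ge1$, we obtain $r_{i+1}$ by one of two steps:

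- *P-step.* Keep the sign and put $m_{i+1}=(1-\alpha_1m_i)/\alpha_2$. Then $|\langle P_i,r\rangle|=1$ and $d_{i+1}=-\mu d_i$, where $\mu=\alpha_1/\alpha_2\approx20/21$.
- *Q-step.* Reverse the sign and put $m_{i+1}=(1-\beta_1m_i)/\beta_2$. Then $|\langle Q_i,r\rangle|=1$ and $d_{i+1}=a-\mu'd_i$, where $\mu'=\beta_1/\beta_2\approx4/3$ and $a=(1-(\beta_1+\beta_2)m_*)/\beta_2\approx2/123$.

Take a Q-step if $0\le d_i\le a$, and a P-step otherwise. While $|d_i|>a$, it shrinks by the factor $\mu<1$. So $d_i$ enters $[-a,a]$ by some index $i_0$, uniformly on $U$. A P-step maps $[-a,0)$ into $(0,a]$, and a Q-step maps $[0,a]$ into $[-a,a]$. Thus $d_i$ stays in this interval, and from then on every P-step is followed by a Q-step. Since $m_1\approx1/9$ and $m_2\approx241/189$, we also have $0.1\le m_i\le1.3$ for all $i\ge1$. In particular, the steps are well defined.

It remains to check the other correlations. After a P-step, at the parameters (9),

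$$|\langle Q_i,r\rangle|=|48m_i-29|/35<0.96,$$

so this correlation is below 1 throughout $U$. After a Q-step, $|\langle P_i,r\rangle|=|\alpha_1m_i-\alpha_2m_{i+1}|<1$, because both terms lie in $(0,1)$. The bases $P_{-1},Q_{-1}$ have absolute correlations $\approx28/29$ and $\approx4/5$. Those of $P_L,Q_L$ are at most $m_L\le m_*+a<1$. All remaining correlations vanish. $\square$

**Theorem 5.3.** *For every $(\alpha,\beta)\in U$ and $L\ge i_0$, there are two inputs of contrast at most $C\gamma$ that differ only at pixel $L$, and there by at most $C\gamma e^{-cL}$. Both have unique codes. The coefficient of $P_0$ is $\gamma$ in the first code and $0$ in the second.*

*Proof.* By scaling, assume $\gamma=1$. Take $r$ from Lemma 5.2. Put $t(P_0)=-1$ and $t(Q_0)=\alpha_1/\beta_1$. These two terms cancel at pixel $0$ and leave a bounded value $w_1$ at pixel $1$. For $i=1,\dots,L-1$, choose $t(F_i)$ to cancel $w_i$, and let $w_{i+1}$ be the value that it leaves at pixel $i+1$. Then $Bt=w_L\delta_L$.

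The ratio $|w_{i+1}/w_i|$ is $1/\mu$ for type $P$ and $1/\mu'$ for type $Q$. From $i_0$ on, any two consecutive ratios have product at most $1/(\mu\mu')\approx63/80$. Hence $|w_i|\le Ce^{-ci}$ and $\|t\|_\infty\le C$.

Set $s_j=\langle b_j,r\rangle|t_j|$ and $s'=s+t$. Both satisfy (2) with residual $r$, so they are codes for $\xi=Bs+r$ and $\xi'=\xi+w_L\delta_L$. Their coefficients at $P_0$ are $1$ and $0$.

Any code for either input is supported on $P_0,Q_0,F_1,\dots,F_{L-1}$. These bases are independent: in a vanishing combination, pixels $L,L-1,\dots,2$ eliminate the $F_i$ in turn, and $P_0,Q_0$ are independent. So the codes are unique. $\square$

Together with Lemma 3.1, this gives the last row of Table 1.

## 6 Application to patch-based coding

Large signals are often coded in patches. Tile the lattice by translates of $\{|z|\le L/2\}$. For each tile, set the input to zero at distance $L$ or more from its center, solve (1), and keep the reconstruction on the tile. Each site lies in at most $2^D$ patches. For $M\ge\gamma$, each problem involves only the bases within distance $C\log(2M/\gamma)$ of its patch. Indeed, (5) gives $r_p^2\le C\gamma Me^{-\nu d/2}$ at distance $d$ from the patch, so more distant bases are below threshold.

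By Theorem 3.3, this method has root mean square error at most $\delta$ on every tile with $L=O(M/\delta)$, in any dimension. With one patch per site, its error is at most $\delta$ at every pixel with

$$L=O\big((M/\delta)^2\big)\quad(D=1),\qquad\quad L=\exp\big(O((M/\delta)^2)\big)\quad(D=2).$$

These radii are optimal up to the implied constants when $M\ge\gamma$ and $\delta\le c\gamma$. Any method that sees only the patch gives the same answer on both inputs of an $(L,M)$-pair. On one of them, it must therefore err by at least half the amount in Theorem 4.3. For $D\ge3$, the same argument shows that no patch size guarantees error $\delta$ at every pixel. By Theorem 5.3, no patch size guarantees accurate coefficients in any dimension.

## 7 Conclusion

In this paper, we determined the worst-case range of surround effects in $L_1$ sparse coding with localized bases. For $M\ge\gamma$, the largest effect on the reconstruction at distance $L$ has order $\min\{\gamma,M/\sqrt{H(L)}\}$, which tends to zero only in one and two dimensions. Individual coefficients can have unbounded non-classical receptive fields in every dimension, for an open set of filters. Our lower bounds use designed bases and inputs. We have not determined how closely learned bases and natural stimuli approach them.

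## Footnotes

¹ Laying out the pixels of each site in a row gives a single-channel version, invariant under translations by a fixed stride.

## References

[1] H. Lee, A. Battle, R. Raina, and A. Y. Ng. Efficient sparse coding algorithms. In *NIPS*, 2006.

[2] B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 37:3311–3325, 1997.

[3] M. Zhu and C. J. Rozell. Visual nonclassical receptive field effects emerge from sparse coding in a dynamical system. *PLoS Computational Biology*, 9(8), 2013.

[4] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

[5] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32(2), 2022.

[6] P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Transactions on Control of Network Systems*, 6(2), 2019.

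[7] V. Papyan, J. Sulam, and M. Elad. Working locally thinking globally: Theoretical guarantees for convolutional sparse coding. arXiv:1707.06066, 2017.

[8] K. Luther and H. S. Seung. Sensitivity of sparse codes to image distortions. arXiv:2204.07466, 2022.

[9] C. Louchet and L. Moisan. Total variation as a local filter. *SIAM Journal on Imaging Sciences*, 4(2), 2011.

[10] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press, 1983.

[11] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[12] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 52(3), 2006.
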